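# Steepest descent recalls the Sherrington–Kirkpatrick ground state from a nearly extensive number of random errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marsh *et al.* proposed, on numerical evidence, that a spin glass acts as an associative memory with extensive basins when it relaxes by steepest descent. We prove this recall effect, up to a factor $\log\log N$, for the ground state of the Gaussian Sherrington–Kirkpatrick model. If $k$ of its $N$ spins are flipped at random, steepest descent restores it exactly with probability at least $1-Ck\log\log N/N-o(1)$. If a small fixed fraction $\delta$ is flipped, then with probability at least $1-Ce^{-a/\delta}-o(1)$ the trajectory passes within distance $N\exp(-e^{a/\delta})$ of it. The same bounds hold, on annealed average, for states that are stable against flipping any fixed fraction of the spins. In the annealed ensemble of all metastable states we also separate two dynamics: steepest descent corrects $o(\sqrt{N/\log N})$ random errors, while zero-temperature Metropolis–Hastings dynamics corrects none. We prove no upper bound on the steepest-descent basin, and we do not treat states selected by a quench.

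## I. Introduction

A network of spins remembers a pattern if its dynamics carries damaged copies of the pattern back to the original [1]. For Hebbian networks at low load, this error correction is a theorem [2]. At high load the network becomes a spin glass [3], whose exponentially many metastable states were long considered too fragile to serve as memories.

Marsh *et al.* [4] challenged that view. They argued that spins coupled through a confocal cavity relax by steepest descent (SD), in which the flip that releases the most energy occurs first. In their simulations of the Sherrington–Kirkpatrick (SK) model [5], metastable states tolerated about $0.0135N$ random errors under SD. The tolerance vanished under zero-temperature Metropolis–Hastings (0TMH) dynamics, which chooses among energy-lowering flips at random. Enhanced recall has since been observed in a cavity experiment [6].

The closest rigorous work concerns *gapped* states, in which almost all local fields are bounded away from zero. Such states exist [7,8], and the energy barriers around them trap local dynamics [9]. The SK ground state is expected to be different. Stability arguments, numerics and replica theory indicate that its density of local fields vanishes only linearly at zero [10–12]. Its softest spins can then be destabilized by a single error, so recall depends on the order in which spins flip. We know of no earlier rigorous estimate of its basin.

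This paper establishes four results.

1. SD recovers the ground state exactly, with probability at least $0.95$, from $cN/\log\log N$ random errors.
2. From a small extensive number $\delta N$ of random errors, SD typically reaches an error fraction that is doubly exponentially small in $1/\delta$.
3. Both statements extend, in an annealed sense, to a family of locally optimal states whose expected number is exponential in $N$.
4. In the annealed ensemble of all metastable states, SD corrects almost $\sqrt N$ random errors and 0TMH corrects none.

The main tool is the triangle inequality for cuts [13]. It lets us weaken the coupling between two spins without changing their fields, the stability of the memory, or the past trajectory of SD, provided one of the two has not yet flipped. This gives a leave-one-out (cavity) estimate with no reaction term.

Section II states the theorems. Section III describes the couplings around a stable state, and Sec. IV follows SD through successive energy scales. Section V discusses what remains open. Appendices A–C prove three lemmas used along the way, and Appendix D compares SD with 0TMH.

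## II. Spin glass model of associative memory

Let $J$ be a symmetric matrix with zero diagonal whose entries $J_{ij}$, $i<j$, are independent Gaussians of mean zero and variance $1/N$. Denote its law by $\mathbb G$. The energy of $s\in\{\pm1\}^N$ is
$$H(s)=-\sum_{i<j}J_{ij}s_is_j .$$
At each step, SD flips the spin that lowers $H$ the most, and 0TMH flips a uniformly chosen spin among those that lower $H$. Both halt when no such spin exists. Ties have probability zero.

Fix $\rho\in(0,1/2]$. A configuration is *$\rho$-stable* if its energy cannot be lowered by flipping any set of at most $\rho N$ spins. Let $\mathcal N_\rho$ count these configurations, and define a law on pairs $(J,s)$ by
$$\mathbb P_\rho(\,\cdot\,)=\frac{\mathbb E_{\mathbb G}\#\{\rho\text{-stable } s:(J,s)\in\,\cdot\,\}}{\mathbb E_{\mathbb G}\,\mathcal N_\rho}.$$

The $1/2$-stable configurations are the two ground states. Thus $\mathbb P_{1/2}$ is the ordinary quenched law: $J$ has law $\mathbb G$, and $s$ is its ground state. For $\rho<1/2$ the ensemble is annealed. Appendix B shows that $\mathbb E_{\mathbb G}\mathcal N_\rho\ge e^{0.19N}$ when $\rho$ is small and $N$ is large.

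**Theorem 1.** *There are $a,C>0$, depending only on $\rho$, such that the following holds. Draw $(J,s)$ from $\mathbb P_\rho$, flip a uniformly random set of $k$ spins of $s$, and run SD.*

*(i) For all large $N$ and every $k$, SD halts exactly at $s$ with probability at least*
$$1-C\,\frac{k\log\log N}{N}-\frac{C}{(\log N)^a}.$$

*(ii) Fix $0<\delta\le a$, let $k\le\delta N$, and put $\eta=\exp(-e^{a/\delta})$. With probability at least $1-Ce^{-a/\delta}-o(1)$, SD visits a configuration within Hamming distance $\eta N$ of $s$, and it halts at an energy of at most $H(s)+\eta N$.*

Take $\rho=1/2$ and any $k\le cN/\log\log N$, with $c$ small and $N$ large. By Markov's inequality, for at least 99% of coupling matrices the ground state is recalled with probability above $0.95$. This is the recall threshold used in Ref. [4].

Let $\mathbb P_{\rm all}$ be defined like $\mathbb P_\rho$, but with stability required only against single flips. This is the annealed ensemble of all metastable states [14].

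**Theorem 2.** *Draw $(J,s)$ from $\mathbb P_{\rm all}$.*

*(i) From $k$ uniformly random errors, SD halts at $s$ with probability at least $1-Ck\sqrt{(\log N)/N}-o(1)$.*

*(ii) With probability $1-o(1)$, the pair $(J,s)$ is such that 0TMH reaches $s$ with probability $o(1)$, uniformly over all initial configurations other than $s$.*

Below, $N$ is large, and $c,C$ denote positive constants that depend only on $\rho$ and may change between occurrences.

## III. Coupling statistics around a stable state

### A. Cuts and triangle moves

The map $J_{ij}\mapsto s_is_jJ_{ij}$ preserves $\mathbb G$ and commutes with both dynamics. We may therefore take $s=(1,\dots,1)$ and describe a configuration by its set $D$ of errors.

For a vector $x$ write $x(D)=\sum_{i\in D}x_i$, and put $J_i(D)=\sum_{j\in D}J_{ij}$. Define
$$h_i=\sum_jJ_{ij},\qquad Q(D)=\sum_{i,j\in D}J_{ij},\qquad \Delta(D)=\sum_{i\in D,\,j\notin D}J_{ij}=h(D)-Q(D).$$
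The energy of $D$ exceeds that of $s$ by $2\Delta(D)$. Flipping spin $i$ lowers $\Delta$ by the *gain*
$$g_i(D)=\begin{cases}h_i-2J_i(D),&i\in D,\\ 2J_i(D)-h_i,&i\notin D.\end{cases}\tag{1}$$

Under $\mathbb P=\mathbb P_\rho$, the matrix $J$ has law $\mathbb G$ conditioned on the convex cone
$$\mathcal C=\{J:\ \Delta(S)\ge0\text{ whenever }|S|\le\rho N\}.$$
In particular $h_i\ge0$. Some configuration is always a ground state, so $\mathbb G(\mathcal C)\ge2^{-N}$. The standard Gaussian bound on the operator norm gives an absolute constant $A\ge1$ with $\mathbb G(\|J\|>A)\le e^{-2N}$. Hence
$$\mathbb P(\|J\|>A)\le e^{-N}.\tag{2}$$

Two kinds of perturbation preserve $\mathcal C$. The first increases a single coupling. The second adds a positive multiple of the *triangle move* $T^l_{ij}$. For distinct $i,j,l$, this is the symmetric matrix with entries $+1$ on the pairs $\{i,l\}$ and $\{j,l\}$, entry $-1$ on $\{i,j\}$, and zeros elsewhere.

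Adding $T^l_{ij}$ raises $\Delta(S)$ by $2$ if $S$ separates $l$ from both $i$ and $j$. It leaves $\Delta(S)$ unchanged otherwise. In particular, it changes no local field except $h_l$.

Write $\langle w,J\rangle=\sum_{i<j}w_{ij}J_{ij}$ and $|w|^2=\langle w,w\rangle$. The next lemma collects two standard Gaussian facts.

**Lemma 1.** *Let $\nu$ be $\mathbb G$ conditioned on a set $\mathcal K$ of positive measure.*

*(a) If $\mathcal K+uw\subset\mathcal K$ for all $u\ge0$, then $\mathbb E_\nu\langle w,J\rangle\ge0$ and, for $v>0$,*
$$\nu(\langle w,J\rangle\le-v)\le e^{-Nv^2/2|w|^2}.$$

*(b) If $\mathcal K$ is convex, then for every $w$,*
$$\mathbb E_\nu\, e^{\langle w,\,J-\mathbb E_\nu J\rangle}\le e^{|w|^2/2N}.$$

*Proof.* Shifting the Gaussian gives
$$\mathbb E_{\mathbb G}\big[\mathbf 1_{\mathcal K}e^{-uN\langle w,J\rangle}\big]=e^{u^2N|w|^2/2}\,\mathbb G(\mathcal K+uw)\le e^{u^2N|w|^2/2}\,\mathbb G(\mathcal K).$$
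Differentiation at $u=0$ and Chernoff's bound prove (a).

For (b), the Brascamp–Lieb inequality [15] says that $\operatorname{Var}\langle w,J\rangle\le|w|^2/N$ under any translate of $\mathbb G$ conditioned on a convex set. Every exponential tilt of $\nu$ has this form. The inequality therefore bounds the second derivative of the logarithmic moment generating function. ∎

### B. Pseudogap and rigidity

The classical argument for a pseudogap is that too many soft spins could be flipped together at a profit [10,11]. We need a rigorous form that holds down to the scale $N^{-1/2}$ and for many spins at once.

**Lemma 2.** *There is $\Lambda=\Lambda(\rho)$ such that, for $t\ge N^{-1/2}$ and $d\ge1$,*
$$\sum_{|S|=d}\mathbb E\,e^{-h(S)/t}\le 2\,\frac{(\Lambda Nt^2)^d}{d!}.$$

The proof is in Appendix A. Markov's inequality, the bound $d!\ge(d/e)^d$ and exchangeability give
$$\sum_{|S|=d}\mathbb P\big(h(S)\le dt\big)\le2\Big(\frac{e^2\Lambda Nt^2}{d}\Big)^d,\qquad \mathbb P(h_i\le t)\le Ct^2 .\tag{3}$$

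Next, a set that is small for its mean field $\bar h_D=h(D)/|D|$ cannot hold itself in place.

**Lemma 3.** *Let $x\ge C$. Except with probability $Ce^{-cx}$, every nonempty $D$ with $|D|\le N/20$ and $|D|\le N\bar h_D^2/x$ satisfies $Q(D)\le h(D)/4$.*

We call this property *$x$-rigidity*. It is proved in Appendix B.

## IV. Steepest descent dynamics

### A. Descent through the energy scales

Let $\epsilon>0$ be small enough in terms of $\rho$. Put $t_n=2^{-n}$, and fix an integer $n_*\ge1$ with $t_{n_*}\ge N^{-1/2}$. Let $L_0$ be the set of all spins, and let $L_n=\{i:h_i\le t_n\}$ for $n\ge1$. A set $U$ is *$\epsilon$-sparse* if
$$|U\cap L_n|\le\epsilon Nt_n^2\qquad(0\le n\le n_*).$$

Let $D_0,D_1,\dots$ be the SD trajectory, with $|D_0|=k\le\epsilon N$. Let $\tau_n$ be the first time at which all gains are at most $t_n$, and put $\tau_{-1}=0$. *Stage $n$* consists of the steps taken at times $\tau_{n-1}\le r<\tau_n$. Each of these steps has gain greater than $t_n$. The stage is *short* if
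$$|D_{\tau_{n-1}}|+\tau_n-\tau_{n-1}\le K_n,\qquad K_n:=2^{12}\epsilon Nt_n^2 .$$
Since $\epsilon$ is small, $1+\sum_nK_n\le\min(\rho,1/10)N$.

**Lemma 4.** *Suppose $J\in\mathcal C$ is $(64\epsilon)^{-1}$-rigid, $n\le n_*$, and $D=D_{\tau_n}$ is $2\epsilon$-sparse. Then*
$$|D|\le256\,\epsilon Nt_n^2,\qquad\Delta(D)\le\tfrac32t_n|D|,\tag{4}$$
*and stage $n+1$ is short.*

*Proof.* The case $D=\emptyset$ is immediate. Otherwise, we first claim that
$$|D|\le64\,\epsilon Nu^2\qquad\text{for }u\ge\max(\bar h_D,t_{n_*}).\tag{5}$$
For $u>1/4$ this follows from $|D|\le2\epsilon N$. For $u\le1/4$, at least half of the spins of $D$ have $h_i\le2u$. Sparsity at the level $t_m\in[2u,4u)$ then gives (5).

Suppose $\bar h_D>2t_n$. By (5) with $u=\bar h_D$, rigidity applies to $D$, so
$$\sum_{i\in D}g_i(D)=h(D)-2Q(D)\ge h(D)/2>t_n|D|.$$
This contradicts the definition of $\tau_n$. Thus $\bar h_D\le2t_n$. Now (4) follows from (5) with $u=2t_n$ and from the identity
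$$2\Delta(D)=h(D)+\sum_{i\in D}g_i(D).$$

If stage $n+1$ contained $3|D|+1$ steps, they would lead to a set of size at most $4|D|+1\le\rho N$ with $\Delta<0$. This is impossible on $\mathcal C$. Since $4|D|\le K_{n+1}$, the stage is short. ∎

### B. Flips of healthy spins

SD can create new errors. Even a few would destroy sparsity if they fell preferentially on the softest spins. The next lemma rules this out.

Let $W_r$ be the set of spins outside $D_0$ that flip during the first $r$ steps. Let $\mathcal E(i,n,b)$ be the event that:

- $\|J\|\le A$ and stage $n$ is short;
- $i\notin D_0$, and the first flip of $i$ is taken at a time $r$ in stage $n$;
- $|W_{r+1}|\le bN$.

**Lemma 5.** *There is $c_1>0$ such that, for all $i$, $0\le n\le n_*$, $0<b\le1/10$ and $0<t\le\infty$,*
$$\mathbb P\big(\mathcal E(i,n,b),\ h_i\le t\big)\le Ce^{-c_1/\epsilon}\,\mathbb P(h_i\le t)+e^{-c_1/(\epsilon^2b)}.$$

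This is the central estimate. Its proof is in Appendix C.

### C. Proof of Theorem 1

Assume that
$$k\le\delta N,\qquad \delta\le\epsilon/C_0,\qquad n_*\le e^{c_1/(8\epsilon)},\tag{6}$$
where $C_0=\max(2e^2\Lambda,4A)$.

*The initial errors.* The set $D_0$ is independent of $J$, and $\mathbb P(S\subset D_0)\le\delta^{|S|}$. For $1\le n\le n_*$ put
$$x_n=\epsilon Nt_n^2,\qquad d=\lfloor x_n\rfloor+1,\qquad \theta=e^2\Lambda\delta/\epsilon\le1/2 .$$
By (3),
$$\mathbb P(|D_0\cap L_n|>x_n)\le2(\theta x_n/d)^d.$$
This is at most $2\theta x_n$ if $x_n<1$, and at most $2\theta\,2^{-\lfloor x_n\rfloor}$ otherwise. Summing over $n$, we find that $D_0$ is $\epsilon$-sparse except with probability $C\theta\,2^{-x_{n_*}}$.

If $\|J\|\le A$, then $\Delta(D_0)\le h(D_0)+A\delta N$. Given such a $J$, the variable $h(D_0)$ has mean at most $A\delta N$ and variance at most $A^2\delta N$. By Chebyshev's inequality and (2), $\Delta(D_0)\le\epsilon N$ except with probability $C/(\epsilon N)$.

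When $\Delta(D_0)\le\epsilon N$, stage $0$ has at most $\epsilon N$ steps, because each lowers $\Delta$ by more than $1$ and $J\in\mathcal C$. It is therefore short.

*The new errors.* Let $W^*$ consist of the spins outside $D_0$ whose first flip lies in a stage $n\le n_*$ for which stages $0,\dots,n$ are all short. Then $|W^*|\le N/10$. If such a flip is taken at time $r$, then $W_{r+1}\subset W^*$.

Lemma 5 with $t=\infty$ and $b=1/10$ gives
$$\mathbb E\big[|W^*|;\ \|J\|\le A\big]\le Cn_*Ne^{-c_1/\epsilon}.$$
Put $b=e^{-c_1/(2\epsilon)}\le\epsilon$. By Markov's inequality and (6), $|W^*|\le bN$ except with probability $Ce^{-c/\epsilon}+e^{-N}$.

Apply Lemma 5 again with this smaller $b$. Since $1/b\ge n_*^4$ and $\epsilon$ is small, its last term is at most $e^{-c_1/\epsilon}4^{-n_*}$. Together with (3), this gives, for $1\le m\le n_*$,
$$\mathbb E\big[|W^*\cap L_m|;\ |W^*|\le bN,\ \|J\|\le A\big]\le Cn_*e^{-c_1/\epsilon}Nt_m^2 .$$
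Markov's inequality and a union bound over $m$ cost
$$Cn_*^2e^{-c_1/\epsilon}/\epsilon\le Ce^{-c/\epsilon}.$$
Thus $W^*$ is $\epsilon$-sparse except with probability $Ce^{-c/\epsilon}+e^{-N}$.

*Induction over the stages.* Suppose all these events occur and $J$ is $(64\epsilon)^{-1}$-rigid. Stage $0$ is short. If stages $0,\dots,n$ are short, with $n\le n_*$, then $D_{\tau_n}\subset D_0\cup W^*$ is $2\epsilon$-sparse. By Lemma 4, stage $n+1$ is short.

Hence (4) holds at $n=n_*$, except with probability
$$C\frac{\delta}{\epsilon}\,2^{-\epsilon N4^{-n_*}}+\frac{C}{\epsilon N}+Ce^{-c/\epsilon}.\tag{7}$$

For part (i), choose
$$n_*=\lfloor\tfrac12\log_2N\rfloor,\qquad \epsilon=\frac{c_1}{8\log\log N},\qquad\delta=\frac kN .$$
If $\delta>\epsilon/C_0$, the claim is vacuous for large $C$. Otherwise (6) holds, and (4) gives $|D_{\tau_{n_*}}|\le1024\,\epsilon<1$. SD has therefore reached $s$, where it halts. The failure probability (7) has the required form.

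For part (ii), choose $\epsilon=C_0\delta$ and $n_*=\lfloor e^{c_1/(8\epsilon)}\rfloor$. The first two terms of (7) tend to zero. By (4), the distance and the excess energy at time $\tau_{n_*}$ are both at most $768\,\epsilon N4^{-n_*}$. This is at most $\eta N$ if $a$ is small enough. The energy can only decrease afterward. ∎

## V. Discussion

The proof identifies a mechanism for recall. SD repairs stiff spins first. When the largest gain has fallen to $t$, the remaining errors lie mostly on spins with fields of order $t$ or less. The pseudogap limits their number to about $\delta Nt^2$. They exert a random field of order $\sqrt\delta\,t$, which is a small fraction of the current gain at every scale. The exponent dictated by stability is thus the one that this argument needs.

We expect the factor $\log\log N$ to be real, for the following heuristic reason. The field on a very soft spin should resemble a Brownian motion $B(\delta t^2)$. By the law of the iterated logarithm, the maximum of $|B(\delta t^2)|/t$ over $N^{-1/2}\le t\le1$ is of order $\sqrt{\delta\log\log N}$. Once this is large, SD should scramble the softest spins. Such a correction would be hard to see numerically, since $\log\log N$ only rises from $1.5$ to $1.9$ between $N=100$ and $N=1000$. We have not proved this upper bound.

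The results have other limits:

- The simulations of Ref. [4] sampled states by a quench from a random configuration. We have not established the required monotonicity or pseudogap for that ensemble.
- The failure of 0TMH is proved for $\mathbb P_{\rm all}$, not for the ground state.
- Part (ii) of Theorem 1 controls the closest approach and the final energy, but not the final distance.
- The constants are far too crude to predict the coefficient $0.0135$, and the couplings are Gaussian rather than confocal.

## Appendix A: Derivation of the pseudogap bound

Given $J$, mark each spin independently with probability $e^{-h_i/t}$. Let $M$ be the marked set and $m=|M|$.

Let $\zeta_q$ be the expected maximum of $q$ independent standard Gaussians. Choose an integer $B_0\ge2/\rho$ with $\zeta_{\lceil B_0/2\rceil}\ge20$, and put $\Lambda=4B_0$. We first show that
$$\mathbb E[h(M)\mid M]\ge4mt\qquad\text{if }m\ge\Lambda Nt^2 .\tag{A1}$$

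Put $p=\lceil Nt^2\rceil\le2Nt^2$ and $B=\lfloor m/(2p)\rfloor$. Then
$$B\ge B_0,\qquad Bp\ge m/4,\qquad 3p\le\rho N .$$
Let $\Psi(J)$ be the maximum of $\sum_\alpha Q(S_\alpha)$ over families of disjoint subsets of $M$, each of size at most $3p$. On $\mathcal C$ we have $Q(S_\alpha)\le h(S_\alpha)$, so $\Psi\le h(M)$.

Given $M$, the density of $J$ relative to $\mathbb G$ is proportional to $e^{-h(M)/t}F(J)$, where
$$F=\mathbf 1_{\mathcal C}\prod_{i\notin M}(1-e^{-h_i/t}).$$
The exponential factor turns $\mathbb G$ into another product Gaussian law $\tilde{\mathbb G}$. Under this law, $J_{ij}=G_{ij}-2/(Nt)$ for distinct $i,j\in M$, where $G$ has law $\mathbb G$.

Both $F$ and $\Psi$ are nondecreasing in every coupling. Harris's inequality states that nondecreasing square-integrable functions of independent variables are nonnegatively correlated [16]. Therefore
$$\mathbb E[\Psi\mid M]\ge\mathbb E_{\tilde{\mathbb G}}\Psi .$$

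To bound the right side, fix $B$ disjoint "seeds" of size $p$ in $M$, and $Bp$ further spins of $M$. Attach these further spins one at a time. Spin $i$ joins the seed $S$ that maximizes $G_i(S)$ among the seeds with fewer than $2p$ attached spins. At least $B/2$ seeds are always available. The resulting $B$ sets have size at most $3p$ and total size $2Bp$.

The contributions to $\sum_\alpha Q(S_\alpha)$ are as follows.

- Each attachment contributes an expected amount of at least $2\cdot20\sqrt{p/N}\ge40t$ through $G$.
- The other entries of $G$ inside the sets are independent of the choices made, so they contribute zero on average.
- The negative mean costs at most $\frac{2}{Nt}\cdot3p\cdot2Bp\le24\,tBp$.

Thus $\mathbb E_{\tilde{\mathbb G}}\Psi\ge16\,tBp\ge4mt$, which proves (A1).

Now let
$$\phi(t)=\sum_{|S|=d}\mathbb Ee^{-h(S)/t}=\mathbb E\binom md .$$
Differentiate the first expression, and then use (A1) and $h(M)\ge0$:
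$$t\phi'(t)=\mathbb E\Big[\binom{m-1}{d-1}\frac{h(M)}t\Big]\ge4d\,\mathbb E\Big[\binom md;\ m\ge\Lambda Nt^2\Big]\ge4d\Big(\phi(t)-\frac{(\Lambda Nt^2)^d}{d!}\Big).$$
It follows that, for all $t\ge N^{-1/2}$,
$$\frac{\mathrm d}{\mathrm dt}\big(t^{-4d}\phi(t)\big)\ge-4d\,\frac{(\Lambda N)^d}{d!}\,t^{-2d-1}.$$
Since $\phi$ is bounded, integration from $t$ to infinity proves Lemma 2. ∎

## Appendix B: Rigidity and the number of stable states

Let $2\le|D|=d\le N/20$, and define
$$w=\frac1{N-d}\sum_{\{i,j\}\subset D}\ \sum_{l\notin D}T^l_{ij}.$$
Adding a positive multiple of $w$ preserves $\mathcal C$ and the fields on $D$. Moreover,
$$-\langle w,J\rangle=\frac{Q(D)}2-\frac{d-1}{N-d}\Delta(D),\qquad|w|^2\le\frac{d^2}2+\frac{d^3}{N-d}\le d^2 .\tag{B1}$$

*Proof of Lemma 3.* Singletons have $Q=0$. Any other violating set has $t/2\le\bar h_D\le t$ for some $t=2^q\sqrt{xd/N}$ with integer $q\ge1$. It also has $Q(D)>h(D)/4$, and hence $\Delta(D)\le h(D)$. By (B1),
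$$-\langle w,J\rangle\ge\Big(\frac18-\frac1{19}\Big)h(D)\ge\frac{dt}{28}.$$

Apply Lemma 1(a) with $\mathcal K=\mathcal C\cap\{h(D)\le dt\}$. The violation has probability at most
$$e^{-Nt^2/1568}\,\mathbb P(h(D)\le dt).$$
By (3), the total probability is at most
$$\sum_{q\ge1}\sum_{d\ge2}2\big(e^2\Lambda\,4^qx\;e^{-4^qx/1568}\big)^d\le Ce^{-cx}$$
for $x\ge C$. ∎

*The expected number of stable states.* We use the usual first-moment computation [14]. Under $\mathbb G$, the fields have the joint law of
$$h_i=\sqrt{1-2/N}\,Z_i+Z_0/\sqrt N,\tag{B2}$$
with independent standard Gaussians $Z_0,\dots,Z_N$. Let $\Phi$ be their distribution function, and put $\mathcal K=\{\min_ih_i\ge0.01\}$. Restricting to $Z_0\ge\sqrt N/2$ gives
$$\frac1N\log\big(2^N\mathbb G(\mathcal K)\big)\ge\log2-\frac18+\log\Phi(0.49)-o(1)>0.193 .$$

Triangle moves preserve $\mathcal K$. On $\mathcal K$, the inequality $\Delta(D)<0$ implies $-\langle w,J\rangle\ge0.005\,d$ by (B1). By Lemma 1(a), this has conditional probability at most $e^{-N/80000}$.

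For small $\rho$, a union bound over $|D|\le\rho N$ gives $\mathbb G(\mathcal C\mid\mathcal K)\to1$. Hence $\mathbb E_{\mathbb G}\mathcal N_\rho=2^N\mathbb G(\mathcal C)\ge e^{0.19N}$.

## Appendix C: Probability that a healthy spin flips

We prove Lemma 5.

### 1. The record of a frozen run

Fix $D_0\not\ni i$. Run SD with spin $i$ forbidden to flip, and denote the trajectory by $D'_r$. Let $W'_r$ and $\tau'$ be the analogues of $W_r$ and $\tau_{n-1}$, ignoring the gain of $i$. For $n=0$, put $\tau'=0$.

Stop at the first time $\sigma$ at which one of the following occurs:

- the run halts;
- $|W'_\sigma|=\lfloor bN\rfloor$;
- $\sigma\ge\tau'$ and $|D'_{\tau'}|+\sigma-\tau'\ge\lfloor K_n\rfloor$.

Keep only runs with $\tau'\le\sigma$ and $|D'_{\tau'}|\le K_n$. The *record* of such a run is $\pi=(\tau',D'_0,\dots,D'_\sigma)$. Its *last segment* $D'_{\tau'},\dots,D'_\sigma$ has at most $K_n$ steps, and each of its sets has size at most $K_n$.

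The frozen and true runs agree until $i$ first flips. On $\mathcal E=\mathcal E(i,n,b)$ we therefore have $\tau'=\tau_{n-1}$, and the run is kept. Moreover, some set $D$ of the last segment satisfies
$$2J_i(D)-h_i>t_n .\tag{C1}$$

Fix $\pi$. Put $W=W'_\sigma$ and $U=D_0\cup W$, and let $R$ be the complement of $U\cup\{i\}$. Then $|R|\ge N/2$ and $|W|\le bN$.

Up to a null set, the event that $J\in\mathcal C$ and the record equals $\pi$ is a convex set $\mathcal K_\pi$. Indeed, besides $J\in\mathcal C$, it imposes only linear inequalities of two kinds:

- the spin flipped at a recorded step has gain at least that of every other spin except $i$, and above $0$ or $t_{n-1}$;
- all gains except that of $i$ are at most $t_{n-1}$ at time $\tau'$ (if $n\ge1$), and at most $0$ at time $\sigma$ (if halting was the only reason to stop).

For $j\in U$ and $l\in R$, both moves $T^l_{ij}$ and $T^i_{jl}$ preserve $\mathcal K_\pi$. To see this, note that no subset of $U$ separates $i$ from $l$. The moves thus leave $\Delta$ unchanged on subsets of $U$, and they never decrease it elsewhere. At recorded sets, the gains of spins in $U$ are unchanged and the gains of spins in $R$ can only fall. Every recorded flip is in $U$, so all the inequalities persist.

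Define
$$Y=J_i(R),\qquad y_j=\frac{J_j(R)}{|R|},\qquad z_j=J_{ij}-y_j-\frac Y{|R|}\quad(j\in U).$$
If $\|J\|\le A$, then
$$|y(S)|\le A\sqrt{|S|/|R|}\qquad(S\subset U).\tag{C2}$$

### 2. The fluctuating field

Let $\nu$ be $\mathbb G$ conditioned on $\mathcal K_\pi\cap\{h_i\le t\}$. This set is convex. It is preserved by $T^l_{ij}$, because that move does not change $h_i$. Since
$$z_j=-\frac1{|R|}\sum_{l\in R}\langle T^l_{ij},J\rangle,$$
Lemma 1(a) gives $\mathbb E_\nu z_j\le0$. Hence
$$z(D'_r)\le X_r:=z(D'_r)-\mathbb E_\nu z(D'_r).$$

A signed sum of $q\le|R|$ distinct variables $z_j$ is a linear form in $J$ with squared norm at most
$$q+q/|R|+q^2/|R|\le3q .$$
By Lemma 1(b), $X_{\tau'}$ is sub-Gaussian with variance parameter $3K_n/N$. On the last segment, $X_r-X_{r'}$ is sub-Gaussian with variance parameter $3|r-r'|/N$. Consequently,
$$\nu\Big(\max_{\tau'\le r\le\sigma}X_r>u\Big)\le Ce^{-cNu^2/K_n}.$$

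This is the usual dyadic chaining bound. Expand $r-\tau'$ in binary. At level $\ell\ge0$ there are at most $2^{\ell+1}$ intervals, each of length at most $2^{-\ell}K_n$. Allow $u/8$ for $X_{\tau'}$ and $2^{-\ell/4}u/8$ for each increment at level $\ell$, and take a union bound.

Choose $u=t_n/8$, and sum over $\pi$ and $D_0$. Since $J$ and $D_0$ are independent,
$$\mathbb P\big(h_i\le t,\ z(D)>t_n/8\text{ for some }D\text{ in the last segment}\big)\le Ce^{-c/\epsilon}\,\mathbb P(h_i\le t).\tag{C3}$$

### 3. The field from spins that have not flipped

Put $v=2^{-18}/\epsilon$ and
$$w=\frac1{|R|}\sum_{j\in W}\sum_{l\in R}T^i_{jl}.$$
Then
$$\langle w,J\rangle=J_i(W)+\frac{|W|}{|R|}Y-y(W),\qquad |w|^2\le3bN .$$
Apply Lemma 1(a) on $\mathcal K_\pi$, this time without conditioning on $h_i$. Summing over records gives
$$\mathbb P(\langle w,J\rangle<-v)\le e^{-v^2/(6b)}.\tag{C4}$$

Next, fix $J\in\mathcal C$ with $\|J\|\le A$, and average over $D_0\not\ni i$. By Hoeffding's comparison theorem [17], the expectation of a convex function of a sum sampled without replacement is at most its value with replacement. Using $h_i\ge0$ and $\sum_jJ_{ij}^2\le A^2$, we obtain
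$$\mathbb E\big[e^{-J_i(D_0)}\mid J,\ i\notin D_0\big]\le\Big(\frac1{N-1}\sum_{j\ne i}e^{-J_{ij}}\Big)^k\le\Big(1+\frac{e^AA^2}{N-1}\Big)^k\le C .$$
Therefore
$$\mathbb P\big(h_i\le t,\ \|J\|\le A,\ i\notin D_0,\ J_i(D_0)<-v\big)\le Ce^{-v}\,\mathbb P(h_i\le t).\tag{C5}$$

### 4. Conclusion

Suppose $\mathcal E\cap\{h_i\le t\}$ occurs, but none of the events in (C3)–(C5) does. Since $h_i=Y+J_i(D_0)+J_i(W)$, we have
$$\Big(1-\frac{|W|}{|R|}\Big)Y=h_i-J_i(D_0)-\langle w,J\rangle-y(W).$$
With (C2), this gives $Y\le2(h_i+2v+A)$. For every $D$ in the last segment,
$$\begin{aligned}2J_i(D)-h_i&=2z(D)+2y(D)+\frac{2|D|}{|R|}Y-h_i\\&\le\frac{t_n}4+2A\sqrt{\frac{2K_n}N}+\frac{8K_n}N(h_i+2v+A)-h_i\\&\le\frac{t_n}2+C\sqrt\epsilon\,t_n<t_n .\end{aligned}$$
The last line uses $K_n/N=2^{12}\epsilon t_n^2$, $t_n\le1$, $h_i\ge0$ and the smallness of $\epsilon$.

This contradicts (C1). Adding (C3)–(C5) proves Lemma 5. ∎

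## Appendix D: Steepest descent versus Metropolis–Hastings dynamics

We prove Theorem 2. Part (ii) is a rigorous form of the observation that relaxation avoids typical metastable states because they have too many soft spins [18].

Under $\mathbb P_{\rm all}$, the law of $J$ is $\mathbb G$ conditioned on $\min_ih_i\ge0$. In (B2), the variable $\xi=Z_0/\sqrt N$ then has density proportional to
$$e^{-N\xi^2/2}\,\Phi\big(\xi/\sqrt{1-2/N}\big)^N .$$
Comparison with values near $1/2$ shows that $\xi\in[0,2]$ with probability $1-o(1)$. Given such a $\xi$, the $h_i$ are independent and have Gaussian tails. Their common density is at most $C$ everywhere and at least $c$ on $[0,1]$.

By Gaussian regression, we may write, for $i\ne j$,
$$J_{ij}=G_{ij}+\frac{u_i+u_j}{N-2}-\frac{\sum_lu_l}{(N-1)(N-2)},\qquad u=h-G\mathbf 1,$$
where $G$ has law $\mathbb G$ and is independent of $(h,\xi)$. The bound (2) also holds in this ensemble. With probability $1-o(1)$, therefore,
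$$\|J\|\le A,\qquad\max|J_{ij}-G_{ij}|\le\frac{C\sqrt{\log N}}N,\qquad\max|J_{ij}|\le\mu:=C\sqrt{\frac{\log N}N}.$$

*Part (i).* We may assume that $k\mu$ is small. Consider the event that, for some $d$, at least $d$ spins of $D_0$ have $h_i\le4d\mu$. Given $\xi\in[0,2]$, its probability is at most
$$\sum_{d\ge1}\binom kd(Cd\mu)^d\le Ck\mu .$$
Outside this event, every nonempty $D\subset D_0$ contains a spin with $h_i>4|D|\mu$. By (1), its gain exceeds $2|D|\mu$, while every spin outside $D$ has gain at most $2|D|\mu$. So SD removes one error at each step.

*Part (ii).* Let $d_1=\lfloor\sqrt N\rfloor$, and fix $D$ with $1\le|D|=d\le d_1$. Given $\xi$, the events
$$\big\{h_i\le\sqrt{d/N},\ \ G_i(D)\ge2\sqrt{d/N}\big\},\qquad i\notin D,$$
are independent, and each has probability at least $c\sqrt{d/N}$. At least $c\sqrt{dN}$ of them occur, except with probability $e^{-c\sqrt{dN}}$.

There are at most $N^d$ such sets, and $d\log N=o(\sqrt{dN})$. With probability $1-o(1)$, therefore, every such $D$ has at least $c\sqrt{dN}$ outside spins with gain at least $\sqrt{d/N}$. Fix a matrix $J$ with this property and with $\|J\|\le A$.

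A 0TMH step from such a set reduces $|D|$ with probability at most $CN^{-1/4}$. It lowers $\Delta$ by at least $c/N$ on average. Since $|\Delta|\le AN$, the expected number of these steps is at most $CN^2$.

Put $\lambda=N^{-1/5}$ and $V(D)=\lambda^{\min(|D|,d_1)}$. There are three cases:

- If $1\le|D|<d_1$, one step multiplies $V$ on average by at most $CN^{-1/4}/\lambda+\lambda\le1$.
- If $|D|=d_1$, one step raises $V$ by at most $\lambda^{d_1-1}$.
- If $|D|>d_1$, one step leaves $V$ unchanged.

Since $V(\emptyset)=1$, the probability of reaching $\emptyset$ from any nonempty set is at most $\lambda+CN^2\lambda^{d_1-1}=o(1)$. ∎
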